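# Matroid Coflow Scheduling: Ratio 2 − 1/g for g Unit Tasks per Job, and Ratio 2 for Arbitrary Lengths and Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In matroid coflow scheduling, jobs consist of tasks, and the tasks that share a time slot must be independent in a matroid. For total weighted completion time, Im, Moseley, Pruhs and Purohit gave a 2-approximation for unit tasks and a $(2+\epsilon)$-approximation for arbitrary lengths. We improve both results. For unit tasks we obtain the ratio $2-1/g$, where $g$ is the largest number of tasks in a job. For arbitrary lengths we obtain the ratio 2. This second result extends to polymatroids and to every monotone norm of the completion times, given by an oracle, and it is optimal for each weighted $\ell_q$ norm with integer $q\ge1$ unless $P=NP$. For the same objectives we obtain the ratio 4 under two matroids and, for unit tasks, the ratio $2k+1$ under $k$ matroids given by matrices ($2k$ without release times). All algorithms are deterministic and run in polynomial time.

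## 1 Introduction

Chowdhury and Stoica [10] proposed coflows as a model for communication in data parallel applications. A stage of such an application issues many transfers and cannot finish until the last one does. The network should therefore be judged by when it completes groups of transfers.

We use the formulation of Im, Moseley, Pruhs and Purohit [16]. A set $U$ of tasks is partitioned into jobs $U_j$ with weights $w_j\ge0$. Task $e$ has an integer length $p_e\ge 1$ and an integer release time $r_e\ge0$, both written in binary. It must be run in $p_e$ unit time slots after time $r_e$, and the tasks run in any one slot must be independent in a given matroid. Let $C_e$ be the completion time of task $e$, and let $C_j=\max_{e\in U_j}C_e$. The standard objective is $\sum_j w_jC_j$.

Uniform matroids give preemptive scheduling on identical machines, partition matroids give the preemptive concurrent open shop, and gammoids describe the aggregation of data at a sink of a network.

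The main theorem of [16] is a 2-approximation for unit tasks. For arbitrary lengths the ratio in [16] is $2+\epsilon$. No constant below 2 is possible on all instances unless $P=NP$ [21]. This leaves open whether smaller jobs admit a better ratio, and whether the ratio 2 really needs unit lengths or a linear objective.

### 1.1 Our Contributions

Our first result lowers the guarantee of the main theorem of [16] on every instance.

▶ **Theorem 1.** *For matroid coflow scheduling with unit tasks, arbitrary release times and at most $g$ tasks per job, there is a deterministic $(2-1/g)$-approximation for total weighted completion time. It runs in polynomial time even when $g$ is unbounded.*

For example, the ratio is $3/2$ for jobs with two tasks. We use the same linear program as [16]. One job with $g$ mutually parallel tasks shows that its integrality gap is at least $2-2/(g+1)$, so the gain has the best order possible against this program.

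Our second result removes the assumption of unit lengths at no cost in the ratio, and allows far more general objectives. Call $f:\mathbb R_+^U\to\mathbb R_+$ a *norm objective* if it is nonzero, nondecreasing, convex and positively homogeneous. It is applied to the vector of task completion times and accessed through the oracle described in Section 2. Examples are:

- the weighted $\ell_q$ norm $(\sum_jw_jC_j^q)^{1/q}$;
- the sum of the $\ell$ largest job completion times;
- the maximum of several weighted sums, one for each user or scenario.

▶ **Theorem 2.** *For coflow scheduling under a matroid or an integer polymatroid, with arbitrary lengths and release times, there is a deterministic polynomial-time 2-approximation for every norm objective.*

The algorithm of [16] slows an LP solution down by a random factor. This controls each completion time only in expectation, which is not enough for a nonlinear objective. For long tasks it also needs a geometric grid of times, which causes the loss of $\epsilon$.

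We instead average over all slowdown factors to obtain a linear inequality that every schedule satisfies. Given a target vector $z$, either the deadlines $\lfloor 2z\rfloor$ can be met, or this inequality separates $z$ from all vectors of completion times. The ellipsoid method can then search over $z$ directly, without a time grid. The same inequality has a structural consequence.

▶ **Corollary 3.** *Under an integer polymatroid, for every distribution over finitely many schedules, there is a single schedule that completes each task $e$ by time $\lceil 2\,\mathbb E[C_e]-1\rceil<2\,\mathbb E[C_e]$.*

The deadlines can also be used when a slot must be independent in several matroids.

▶ **Theorem 4.** *For every norm objective, the following ratios are achievable in deterministic polynomial time.*

*(a) Ratio 4 under two arbitrary matroids, with arbitrary lengths and release times.*

*(b) Ratio $2k+1$ for unit tasks under matroids given by matrices over finite fields or $\mathbb Q$, if each task lies in the ground sets of at most $k$ of them. Without release times the ratio is $2k$.*

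Finally, the factor in Theorem 2 cannot be lowered by passing to higher moments.

▶ **Proposition 5.** *For every integer $q\ge1$ and every $\epsilon>0$, it is NP-hard to approximate $(\sum_jw_jC_j^q)^{1/q}$ within $2-\epsilon$, even with unit tasks, no release times, and a direct sum of uniform matroids.*

### 1.2 Related Results

The slowdown technique goes back to [23, 19]. It also gives the ratio $2+\epsilon$ for weighted completion time in continuous-time models, including coflows in networks [9] and polytope scheduling with groups [17]. A fixed slowdown was recently used to obtain $4+\epsilon$ for a min-max variant of polytope scheduling [24]. We are not aware of an earlier improvement of either theorem of [16].

Several ingredients of our proofs come from earlier work. The reduction to deadlines, followed by matroid intersection, is from [16]. Bounding a maximum by a threshold plus the excesses over it is standard in ordered optimization [7]. On a single machine, job-by-job bounds of 2 are classical [15], as is the use of mean busy times [13]. Our averaging step is similar in spirit to the kernel transformations of [4]. Using a failed rounding attempt as a separation oracle is the round-or-cut method [6].

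Coflows in a switch correspond to two partition matroids. There the ratios 4 without and 5 with release times [1] were improved in [20], and then to 2.77 and 3.17 in [8]. Theorem 4 does not improve these bounds; it concerns more general constraints. Eckl et al. [12] obtained $2k$ and $2k+1$ for flows that each use at most $k$ nodes of unit capacity. Theorem 4(b) reaches the same ratios when each node carries a linear matroid.

Theorem 4 builds on recent work on coloring intersections of matroids. Part (a) adapts the two-matroid algorithm of Arndt, Moseley, Pruhs, Swamy and Zlatin [3], which rests on the iterative refinement of [18]. Part (b) uses the tensor product exchange step of Arndt, Geelen and Swamy [2]. They color the intersection of $k$ linear matroids, each of chromatic number at most $\chi$, with $k(\chi-1)+1$ colors. Bérczi et al. [5] achieve this bound for arbitrary matroids and for list coloring. Scheduling requires a version in which $\chi$ is replaced by each element's own deadline, and we prove one for linear matroids (Lemma 13). For three or more arbitrary matroids we leave it open.

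### 1.3 Organization

Section 2 fixes notation. Section 3 proves Theorem 1, and Section 4 proves Theorem 2 and Corollary 3. Section 5 treats several matroids, and Section 6 proves the hardness result.

## 2 Definitions and Notations

Let $N=|U|$ and $x_+=\max\{x,0\}$. Slot $t$ is the interval $(t-1,t]$. An integer polymatroid is a polytope
$$P=\{y\in\mathbb R_+^U: y(S)\le\rho(S)\text{ for all }S\subseteq U\},$$
where $\rho$ is integer valued, nondecreasing and submodular, and $\rho(\emptyset)=0$. The function $\rho$ is given by a value oracle, and $\log\rho(U)$ counts toward the input size. If $\rho$ is the rank function of a matroid, the integer points of $P$ are its independent sets.

A *schedule* is a sequence of integer vectors $y_t\in P$ with $\sum_ty_t=p$ and $y_{t,e}=0$ for $t\le r_e$. The completion time $C_e$ is the last $t$ with $y_{t,e}>0$. With several matroids, each $y_t$ must satisfy all of them. We assume that every task can be run on its own. For real $\tau>0$ we write $y(\tau)=y_{\lceil\tau\rceil}$. Algorithms output a schedule as a list of time intervals with one vector for each.

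Empty slots after the last release time can be removed. Hence some optimal schedule has completion times $C^*_e\le T:=\max_e r_e+\sum_ep_e$. We write $\mathrm{OPT}=f(C^*)$.

The oracle for $f$ compares the values of $f$ at two integer vectors. At a rational $z>0$, it also returns a rational vector that is a positive multiple of a subgradient of $f$. This vector is nonzero because $f(z)>f(0)$. We require both operations to take polynomial time. This holds for the examples in Section 1.1, with $q$ a fixed integer.

We use two standard sets of facts.

- The intersection of two integer polymatroids is an integral polytope, and a linear function can be optimized over its integer points in polynomial time [22, Chapters 41, 46 and 47].
- For rational polytopes whose vertices have polynomial encoding length, optimization and separation are polynomially equivalent. Given either, a point of such a polytope in $\mathbb R^N$ can be written in polynomial time as a convex combination of at most $N+1$ vertices [14, Theorems 6.4.9 and 6.5.11].

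## 3 Unit Length Tasks

In this section $P$ is a matroid polytope, all $p_e$ equal 1, and the objective is $\sum_jw_jC_j$.

We may restrict task $e$ to the slots $W_e=\{r_e+1,\dots,r_e+N\}$. Indeed, if $e$ runs later, then one of these slots is empty and $e$ can move there.

As observed in [16], schedules are the common independent sets of size $N$ of two matroids on the pairs $(e,t)$ with $t>r_e$. The first matroid allows one pair per task, and the second requires independence in each slot. Consequently, for costs $c(e,t)$ that are nondecreasing in $t$, we can minimize $\sum_ec(e,C_e)$ in polynomial time. By integrality, the minimum is at most the cost of any fractional schedule of finite length.

This solves the case $g=1$ exactly. From now on let $g\ge2$ and $\beta=1-1/g$.

### 3.1 Linear Program

The variables are $y_{t,e}$ for $t\in W_e$, and all other $y_{t,e}$ are zero. For integers $t\ge0$ put
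$$Y_e(t)=\sum_{s\le t}y_{s,e},\qquad X_j(t)=\min_{e\in U_j}Y_e(t),\qquad z_j=\sum_{t\ge0}\bigl(1-X_j(t)\bigr).$$
We minimize $\sum_jw_jz_j$ subject to $y_t\in P$ for all $t$ and $\sum_ty_{t,e}=1$ for all $e$. Each $X_j$ can change only in the at most $N^2$ slots of $\bigcup_eW_e$. So this is a linear program with polynomially many variables and an efficient separation oracle. An integer schedule has $z_j=C_j$, and hence the optimum is at most OPT.

Fix an optimal solution. Extend $Y_e$ and $X_j$ to real arguments by linear interpolation between consecutive integers. Then $X_j\le Y_e$ everywhere for $e\in U_j$. For $v\in(0,1]$ let $Q_j(v)=\min\{\tau:X_j(\tau)\ge v\}$. Since $X_j(0)=0$,
$$\int_0^1Q_j(v)\,dv=\int_0^\infty\bigl(1-X_j(\tau)\bigr)\,d\tau=z_j-\tfrac12. \tag{1}$$

### 3.2 Rounding

After a slowdown by $1/\lambda$, the algorithm of [16] gives job $j$ the hard deadline $\lceil Q_j(\lambda)/\lambda\rceil$. We give it an earlier, soft deadline and charge each task for exceeding it.

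▶ **Lemma 6.** *Let $\lambda\in(0,1]$ be rational, and let $V$ be uniform on $(\beta\lambda,\lambda]$. In polynomial time we can find a schedule of cost at most*
$$\Gamma(\lambda):=\sum_jw_j\,\mathbb E\bigl\lceil Q_j(V)/\lambda\bigr\rceil .$$

**Proof.** Let $a_j=\lceil Q_j(\beta\lambda)/\lambda\rceil$, which is the least integer $t$ with $X_j(\lambda t)\ge\beta\lambda$. Every schedule satisfies
$$\sum_jw_jC_j\le\sum_jw_j\Bigl(a_j+\sum_{e\in U_j}(C_e-a_j)_+\Bigr). \tag{2}$$
We compute a schedule that minimizes the right side.

To bound the minimum, consider the fractional schedule that has processed $\min\{1,Y_e(\lambda t)/\lambda\}$ of task $e$ by time $t$. Its vector in slot $t$ is at most $\int_{t-1}^ty(\lambda\tau)\,d\tau$, which is an average of points of $P$. It respects release times because $\lambda\le1$. Evaluating this fractional schedule and using $|U_j|\le g$ shows that the minimum in (2) is at most
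$$\sum_jw_j\Bigl(a_j+\sum_{t\ge a_j}g\bigl(1-X_j(\lambda t)/\lambda\bigr)_+\Bigr).$$
The probability that $V>X_j(\lambda t)$ is 1 for $0\le t<a_j$, and it is $g(1-X_j(\lambda t)/\lambda)_+$ for $t\ge a_j$. So the coefficient of $w_j$ equals
$$\sum_{t\ge0}\Pr[V>X_j(\lambda t)]=\sum_{t\ge0}\Pr[Q_j(V)/\lambda>t]=\mathbb E\bigl\lceil Q_j(V)/\lambda\bigr\rceil.\qquad◀$$

We now choose $\lambda$ so that the intervals $(\beta\lambda,\lambda]$ tile $(0,1]$.

▶ **Lemma 7.** *Let $\lambda=\beta^i$ with probability $(1-\beta^2)\beta^{2i}$, for $i=0,1,2,\dots$. Then $\mathbb E[\Gamma(\lambda)]\le(2-1/g)\sum_jw_jz_j$.*

**Proof.** Draw $\lambda$ and then $V$. On $(\beta^{i+1},\beta^i]$ the variable $V$ has density
$$\frac{(1-\beta^2)\beta^{2i}}{(1-\beta)\beta^i}=(1+\beta)\beta^i,$$
and $V$ lies in this interval exactly when $\lambda=\beta^i$. By (1),
$$\mathbb E[Q_j(V)/\lambda]=(1+\beta)\bigl(z_j-\tfrac12\bigr).$$

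Rounding up always adds at most 1. When $\lambda=1$ it adds at most $1/2$ in expectation. To see this, note that $V$ is then uniform on $(\beta,1]$. Conditioned on $Q_j(V)$ lying in slot $t$, the value $Q_j(V)$ is therefore uniform on a subinterval of that slot that ends at $t$.

The expected increase is thus at most $1-(1-\beta^2)/2\le(1+\beta)/2$. Altogether,
$$\mathbb E\lceil Q_j(V)/\lambda\rceil\le(1+\beta)z_j=(2-1/g)z_j.\qquad◀$$

### 3.3 Derandomization

Let $\delta$ be the least positive value of $X_j(t)$ over all jobs $j$ and integers $t$. Let $s_j$ be the last integer with $X_j(s_j)=0$. For $\lambda\le\delta$,
$$\frac{Q_j(V)}{\lambda}=\frac{s_j}{\lambda}+\frac{V/\lambda}{X_j(s_j+1)},$$
and the distribution of $V/\lambda$ does not depend on $\lambda$. So lowering $\lambda$ within $(0,\delta]$ cannot lower $\Gamma(\lambda)$.

Put $i_0=g\lceil\log_2(1/\delta)\rceil$. This number is polynomially bounded, and $\beta^{i_0}\le\delta$. Hence $\Gamma(\beta^i)$ attains its minimum at some $i\le i_0$. We apply Lemma 6 for $i=0,\dots,i_0$ and keep the best schedule. By Lemma 7 its cost is at most $(2-1/g)\,\mathrm{OPT}$. This proves Theorem 1.

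## 4 Arbitrary Processing Times and Norms

Call a polytope $P\subseteq\mathbb R_+^U$ *tractable* if it is down-closed and integral, and linear functions can be optimized over it in polynomial time. Integer polymatroids and intersections of two matroid polytopes are tractable.

For a vector $d$ of positive integer deadlines, let $A_t=\{e:r_e<t\le d_e\}$. Define
$$K_P(d)=\Bigl\{\sum_{t\ge1}y_t:\ y_t\in P,\ \operatorname{supp}(y_t)\subseteq A_t\Bigr\},\qquad \operatorname{cap}_d(u)=\max_{x\in K_P(d)}u\cdot x .$$
The deadlines can be met fractionally exactly when $p\in K_P(d)$.

Each summand of $K_P(d)$ ranges over a down-closed face of $P$, so $K_P(d)$ is down-closed and integral. The release times and deadlines cut the relevant time into at most $2N$ *blocks*, on each of which $A_t$ is constant. We can therefore optimize over $K_P(d)$ with at most $2N$ optimizations over $P$.

### 4.1 A Valid Inequality

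▶ **Lemma 8.** *Consider any schedule whose vectors lie in $P$, with completion times $C$. For all positive integer vectors $d$ and all $u\ge0$,*
$$\sum_eu_ep_e\,\frac{C_e-1/2}{d_e}\ \ge\ u\cdot p-\tfrac12\operatorname{cap}_d(u). \tag{3}$$

The schedule is not assumed to meet the deadlines $d$.

**Proof.** For $\theta\in(0,1]$, consider the weighted work done before the shortened deadlines $\theta d_e$:
$$H(\theta)=\sum_eu_e\int_0^{\theta d_e}y_e(\tau)\,d\tau=\theta\int_0^\infty\sum_{e:\,s\le d_e}u_e\,y_e(\theta s)\,ds .$$
If $y_e(\theta s)>0$, then $r_e<\theta s\le s$. So the last integrand is the $u$-weight of a point of $P$ supported on $A_{\lceil s\rceil}$. The sum over all slots $t$ of the largest $u$-weight of a point of $P$ supported on $A_t$ is $\operatorname{cap}_d(u)$. Hence $H(\theta)\le\theta\operatorname{cap}_d(u)$.

Now integrate over $\theta$. Work done on $e$ at time $\tau$ is counted when $\theta\ge\tau/d_e$, so
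$$\tfrac12\operatorname{cap}_d(u)\ \ge\ \sum_eu_e\int_0^\infty y_e(\tau)\Bigl(1-\frac{\tau}{d_e}\Bigr)_+d\tau\ \ge\ \sum_eu_e\Bigl(p_e-\frac1{d_e}\int_0^\infty\tau\,y_e(\tau)\,d\tau\Bigr).$$
Finally, $\int_0^\infty\tau y_e(\tau)\,d\tau=\sum_t(t-\tfrac12)y_{t,e}\le p_e(C_e-\tfrac12)$. ◀

### 4.2 Computing the Deadlines

We state the next lemma for several polytopes, as needed in Section 5.

▶ **Lemma 9.** *Let $P_1,\dots,P_m$ be tractable polytopes, each containing every vector that may be scheduled in a slot. In polynomial time we can find positive integer deadlines $d$ such that $f(d)\le2\,\mathrm{OPT}$ and $p\in K_{P_i}(d)$ for all $i$.*

**Proof.** For $d\in\{1,\dots,2T\}^U$ we can solve the separation problem for $p$ and $K_{P_i}(d)$. If $p\notin K_{P_i}(d)$, we obtain after scaling an integer vector $u$ with $u\cdot p>\operatorname{cap}_d(u)$. Since $K_{P_i}(d)$ is down-closed, replacing the negative entries of $u$ by zero preserves this inequality. By integrality,
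$$\operatorname{cap}_d(u)\le u\cdot p-1. \tag{4}$$
The separation algorithm runs in polynomial time. So $u\cdot p\le2^b$ for a polynomially bounded integer $b\ge 0$ that does not depend on $d$ or $i$.

Put $\gamma=2^{-b-1}$, and consider the cube
$$B=\{z':\ C_e^*-\gamma\le z'_e\le C^*_e\text{ for all }e\}\subseteq[\tfrac12,T]^U.$$
The algorithm does not know $B$, but it knows its volume $\gamma^N$. Every $z'\in B$ has $f(z')\le\mathrm{OPT}$.

Run the central-cut ellipsoid method [14, Theorem 3.2.1], starting from a ball that contains $[0,T]^U$, until the volume is below $\gamma^N$. This takes polynomial time. If the current center $z$ is outside $[\frac12,T]^U$, cut in the direction of a violated bound. Otherwise let $d=\lfloor2z\rfloor$ and distinguish two cases.

1. If $p\notin K_{P_i}(d)$ for some $i$, take $u$ as in (4) and put $a_e=u_ep_e/d_e$. Keep the halfspace $\{z':a\cdot z'\ge a\cdot z\}$.
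2. Otherwise record $d$, and obtain a subgradient direction $\xi$ of $f$ at $z$. Keep the halfspace $\{z':\xi\cdot z'\le\xi\cdot z\}$.

At the end, return the recorded vector with the least value of $f$.

Cuts from the box bounds keep $B$. We claim that the cuts in case 1 do too. Since $d_e\ge2z_e-1$,
$$\sum_ea_e\bigl(z_e-\tfrac12\bigr)\le\tfrac12\,u\cdot p .$$
For $z'\in B$, apply (3) to the optimal schedule. Using (4) and $\sum_ea_e\le u\cdot p\le2^b$, we get
$$\sum_ea_e\bigl(z'_e-\tfrac12\bigr)\ \ge\ u\cdot p-\tfrac12(u\cdot p-1)-\gamma2^b\ =\ \tfrac12\,u\cdot p .$$
This proves the claim.

The last ellipsoid is too small to contain $B$. So some cut in case 2 removes a point $z'\in B$. At that step $\xi\cdot z'>\xi\cdot z$, and hence $f(z)<f(z')\le\mathrm{OPT}$. The vector recorded there satisfies $f(d)\le f(2z)\le2\,\mathrm{OPT}$. ◀

### 4.3 Finding an Integer Schedule

There may be exponentially many slots. We first fill all but polynomially many of them with no loss.

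▶ **Lemma 10.** *Let $P$ be tractable and let $p\in K_P(d)$. In polynomial time we can find vectors $y_t\in P$, supported on $A_t$ and summing to $p$, that are integral outside a set of at most $2N^2$ slots. The sequence $(y_t)$ changes $O(N^2)$ times.*

**Proof.** Averaging within blocks shows that there are points $x^I\in P$, one for each block $I$ and supported on its set $A_t$, with $\sum_I|I|x^I=p$. We find such points by the ellipsoid method.

Write $x^I=\sum_{h=0}^N\mu_hv_h$ as a convex combination of vertices of $P$ supported on the same set. Assign $v_h$ to $\lfloor\mu_h|I|\rfloor$ consecutive slots of $I$. The number of remaining slots of $I$ is $\sum_h(\mu_h|I|-\lfloor\mu_h|I|\rfloor)\le N$. Give each of them the average of the $v_h$, weighted by these fractional parts. The vectors in $I$ then sum to $|I|x^I$. ◀

Call the remaining slots *open*, and let $p'$ be the sum of their vectors. It is an integer vector, since $p$ and all the other $y_t$ are.

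▶ **Lemma 11.** *If $P$ is an integer polymatroid and $p\in K_P(d)$, then a schedule with $C\le d$ can be found in polynomial time.*

**Proof.** Apply Lemma 10, and consider the pairs $(e,t)$ with $t$ open and $e\in A_t$. The constraints $y_t\in P$ define one integer polymatroid on these pairs. The constraints $\sum_ty_{t,e}\le p'_e$ define another. Their intersection contains a point with coordinate sum $p'(U)$, which is the largest possible. So we can find an integer point with this sum, and we use it in the open slots. ◀

**Proof of Theorem 2.** Lemmas 9 and 11 give a schedule with $f(C)\le f(d)\le2\,\mathrm{OPT}$. ◀

**Proof of Corollary 3.** Let $d_e=\lceil2\,\mathbb E[C_e]-1\rceil$. The expectation of the left side of (3) is at most $u\cdot p/2$. So $u\cdot p\le\operatorname{cap}_d(u)$ for every $u\ge0$. Since $K_P(d)$ is down-closed, $p\in K_P(d)$, and Lemma 11 applies. ◀

## 5 Several Matroids

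### 5.1 Two Arbitrary Matroids

Let $P$ be the intersection of the polytopes of two matroids $M_1$ and $M_2$. Theorem 4(a) follows from Lemma 9 and the next lemma, whose rounding argument follows [18, 3].

▶ **Lemma 12.** *If $p\in K_P(d)$, then a schedule with $C\le2d$ can be found in polynomial time.*

**Proof.** Apply Lemma 10, and consider the pairs $(e,t)$ with $t$ open and $e\in A_t$. We will choose a set $R$ that contains $p'_e$ pairs of each task $e$. We will also color $R$ with two colors, so that the pairs with the same slot and color are independent in both matroids.

This suffices. For an open slot $t$, run its two color classes in slots $2t-1$ and $2t$. For any other slot $t$, run $y_t$ in slot $2t$. No work moves earlier, so release times are respected.

*The state.* We maintain the chosen pairs $R$, initially empty, and a set $L$ of live pairs, initially all pairs. For $i=1,2$ we maintain a partition of $L\cup R$ into *$i$-pieces*, each carrying a matroid. A piece is *active* or *closed*. Active pieces lie in $L$, and empty pieces are discarded. Initially each open slot $t$ gives one active $i$-piece, a copy of $M_i|A_t$.

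Let $\Pi$ be the set of $x\in[0,1]^L$ that satisfy the matroid polytope constraints of every active piece and the demand equations
$$\sum_{t:(e,t)\in L}x_{e,t}=p'_e-|\{t:(e,t)\in R\}|\qquad(e\in U).$$
Initially $\Pi$ is nonempty, by Lemma 10.

A piece $D$ changes only by losing elements or by being *split* into $D|F$ and $D/F$. Hence a set that is independent in all $i$-pieces is independent in $M_i$ in each slot. Call $F$ *tight* for $x\in\Pi$ if $x(F)=\operatorname{rk}_D(F)$. Splitting along a tight set keeps $x$ feasible and can only shrink $\Pi$, so a vertex remains a vertex.

*A round.* Compute a vertex $x$ of $\Pi$, and do the following.

1. Delete every pair with value 0.
2. Move every pair with value 1 to $R$. Split it off as a singleton from each active piece containing it, and close these singletons.
3. Split active pieces along nonempty proper tight sets until none remain. Such sets can be found by submodular minimization.
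4. If $L$ is empty, stop. Otherwise close an active piece $D$ with $|D|-\operatorname{rk}(D)\le1$.

We show that the piece in step 4 exists. At that point the restriction of $x$ to $L$ is a vertex of the current $\Pi$, with all entries in $(0,1)$. It is therefore determined by the $n_0$ nontrivial demand equations and by the equations $x(D)=\operatorname{rk}(D)$ of the tight active pieces. Let $n_i$ be the number of tight active $i$-pieces.

Each nontrivial demand equation has a positive integer right side, so $n_0\le x(L)$. Suppose every tight active piece has $|D|-x(D)\ge2$. Then $2n_i\le|L|-x(L)$ for $i=1,2$, with equality only if the tight active $i$-pieces cover $L$. Thus $n_0+n_1+n_2\le|L|$. In case of equality the equations are dependent, because the demand rows and the rows of the 1-pieces both sum to the all-ones vector. Either way their rank is below $|L|$, a contradiction.

Every round but the last closes a nonempty piece, and each pair enters a closed piece at most twice. So there are polynomially many rounds.

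*The coloring.* At the end all pieces are closed. When a piece was closed it had nullity at most 1, and it had no loops because $x$ was positive on it. Deletions preserve both properties. So each piece has at most one circuit, and this circuit has at least two elements.

Join two elements of each such circuit by an edge. The resulting graph on $R$ is a union of two matchings, and is therefore bipartite. Each side of a bipartition is independent in every piece, as required. ◀

### 5.2 Linear Matroids

Let $M_1,\dots,M_m$ be given by matrices, with ground sets $E_i\subseteq U$. Each task lies in at most $k$ of the $E_i$, where $1\le k\le m$. A set is *allowed* if it meets each $E_i$ in an independent set of $M_i$.

The replacement step in the next proof is from [2]. The new element is to increase the dimension of the tensor product one step at a time, so that a task receives its color when the dimension equals its deadline.

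▶ **Lemma 13.** *Let $d\in\{1,\dots,N\}^U$. Suppose that for each $i$ we are given a map $t_i:E_i\to\{1,\dots,N\}$ with $t_i(e)\le d_e$ whose level sets are independent in $M_i$. Suppose also that each task $e$ has a list of $k(d_e-1)+1$ colors. Then in polynomial time we can color each task from its list so that every color class is allowed.*

**Proof.** Let $v_e^i$ be the column of $e$ in the matrix of $M_i$, over the field $\mathbb F_i$. By passing to an extension field of polynomial size if necessary, we may assume $|\mathbb F_i|\ge kN^2$. Identify the colors with distinct elements of each $\mathbb F_i$. Put $\nu_\ell(\alpha)=(1,\alpha,\dots,\alpha^{\ell-1})$.

*Replacement.* Suppose a linearly independent family contains $v\otimes\omega$, with $\omega\in\mathbb F_i^\ell$. For all but at most $\ell-1$ values of $\alpha$, replacing this vector by $v\otimes\nu_\ell(\alpha)$ preserves independence. Otherwise the rest of the family would span $v\otimes\nu_\ell(\alpha)$ for $\ell$ distinct values of $\alpha$. These $\nu_\ell(\alpha)$ form a basis of $\mathbb F_i^\ell$, so the rest would also span $v\otimes\omega$.

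*Stages.* We proceed in stages $\ell=1,\dots,N$. After stage $\ell$, the following will hold for each $i$.

- Every $e\in E_i$ with $t_i(e)\le\ell$ has a label $\alpha^i_e\in\mathbb F_i$, and the vectors $v_e^i\otimes\nu_\ell(\alpha_e^i)$ of these tasks are linearly independent.
- Every task with $d_e\le\ell$ has its final color, and all its labels equal that color.

To carry out stage $\ell$, form for each $i$ the family
$$\{v_e^i\otimes\nu_\ell(\alpha_e^i):t_i(e)<\ell\}\ \cup\ \{v_e^i\otimes(0,\dots,0,1):t_i(e)=\ell\}.$$
This family is independent. To see this, project the second factor onto its first $\ell-1$ coordinates. The second group vanishes, and the first group becomes the independent family from stage $\ell-1$. So a linear dependence could involve only the second group, which is independent by the assumption on $t_i$.

Apply the replacement step to the vectors of the second group, one at a time. This gives each of them a provisional label.

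Next, take the tasks $e$ with $d_e=\ell$ one at a time. Since $t_i(e)\le\ell$, such a task has a vector in the family of every matroid that contains it. Each of these at most $k$ families excludes at most $\ell-1$ colors as a new label for $e$. So some color on the list of $e$ is excluded by none. Give $e$ this color and use it for all its labels. This completes the stage.

After stage $N$, the tasks of $E_i$ with color $\alpha$ have independent vectors $v_e^i\otimes\nu_N(\alpha)$. Hence their columns $v_e^i$ are independent. Every step is a rank computation on a matrix of polynomial size. ◀

**Proof of Theorem 4(b).** Let $P_i$ be the polytope of $M_i$, extended to $U$ by coloops. Lemma 9 gives deadlines $d$ with $f(d)\le2\,\mathrm{OPT}$. For each $i$, Lemma 11 gives a schedule for $P_i$ alone that meets them. Ignoring release times and removing empty slots, we obtain maps $t_i$ with $t_i(e)\le d'_e:=\min\{d_e,N\}$.

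Apply Lemma 13 to $d'$, with the slots $r_e+1,\dots,r_e+k(d'_e-1)+1$ as the list of task $e$. The result is a feasible schedule with $C\le r+kd$. Since $f$ is monotone, homogeneous and subadditive,
$$f(C)\le f(r)+kf(d)\le f(r)+2k\,\mathrm{OPT}.$$
Finally, $f(r)\le\mathrm{OPT}$ because $r\le C^*$, and $f(r)=0$ if there are no release times. ◀

## 6 Hardness

We use the gap established by Dinur, Guruswami, Khot and Regev [11]. For every integer $\kappa\ge3$ and every $\delta>0$, given a $\kappa$-uniform hypergraph with vertex weights summing to 1, it is NP-hard to distinguish the following two cases.

1. Some vertex cover has weight at most $1/(\kappa-1)+\delta$.
2. Every vertex cover has weight at least $1-\delta$.

**Proof of Proposition 5.** Create a job for each vertex, with the weight of that vertex. For each hyperedge, create one unit task in the job of each of its $\kappa$ vertices. Put the uniform matroid of rank $\kappa-1$ on these $\kappa$ tasks, and take the direct sum over all hyperedges. An isolated vertex receives a single task, which is a coloop.

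In case 1, choose in each hyperedge one task whose job is in the cover, and run it in slot 2. Run all other tasks in slot 1. Then
$$\sum_jw_jC_j^q\le1+2^q\Bigl(\frac1{\kappa-1}+\delta\Bigr).$$
In any schedule, the jobs with $C_j\ge2$ form a vertex cover. So in case 2 every schedule has $\sum_jw_jC_j^q\ge2^q(1-\delta)$. The ratio of the $q$-th roots of these two bounds tends to 2 as $\kappa\to\infty$ and $\delta\to0$. ◀
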